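# Minimal Domains for Complete Signal Tensor Products on Compact Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant neural networks couple their features through Clebsch-Gordan tensor products. For $SO(3)$, Xie et al. (2026) showed that pointwise products of scalar and vector signals on the sphere recover every coupling. For other compact groups $G$, they suggested replacing the sphere by the flag manifold $G/T$. We ask how small the replacement can be. Let $G$ be semisimple of dimension $n$ and rank $r$, so that $G/T$ has dimension $n-r$. We first show that the least dimension in which one fixed pointwise product lets every admissible triple of irreps interact is exactly $(n+r)/2$. The split symmetric space attains it, and for simple $G$ it is locally the only domain that does. This gives a complete tensor product operation whose number of multiplications is linear in the input size. We then count couplings with multiplicity. Realizing a constant fraction of them requires dimension $\lceil 2n/3\rceil$, and this dimension suffices for every classical simple group.

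## 1 Introduction

Equivariant networks organize their features into irreducible representations (irreps) of a symmetry group. Linear layers cannot mix irreps of different types, so interactions go through the expensive Clebsch-Gordan tensor product (CGTP). Most work concerns $SO(3)$, but the same architectures exist for general Lie groups (Batatia et al., 2023).

For $SO(3)$, the asymptotically fastest alternatives multiply signals on the sphere. The Gaunt tensor product (GTP) of Luo et al. (2024) uses scalar signals and misses the odd triples, a defect formalized by Xie et al. (2025). Xie et al. (2026) introduced irrep signal tensor products (ISTPs) and proved that the vector case (VSTP) restores the missing triples. Later variants use gradients (Heyraud et al., 2026; Bochkarev et al., 2026) or spin weights (Liang et al., 2026).

The sphere has three virtues here. Its grid is only a constant factor larger than the input, every admissible triple interacts, and every coupling is obtained. For other groups, Xie et al. (2026) propose the quotient $G/T$ by a maximal torus. However, an irrep occurs in the functions on $G/T$ with the multiplicity of its zero weight, which is unbounded for simple groups of rank at least two. For $SU(m)$ with $m$ large, the grid size is nearly the square of the input size.

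In representation theory, Bernstein et al. (1975) used bundles over split symmetric spaces to build models containing each irrep once. Ruitenburg (1989), Graham and Hunziker (2009), and Bravi and Gandini (2021) studied which irreps occur in products of scalar functions on multiplicity-free spaces, mainly in type A. These works do not ask which domain is needed for all triples to interact.

We answer that question, with the following contributions.

- A complete signal tensor product for every compact connected semisimple group, with an optimal number of multiplications up to a constant
- A proof that its domain has the least possible dimension, and is locally unique for simple groups
- A second threshold, at two thirds of the dimension of the group, for realizing a constant fraction of all couplings
- A proof that only local products of copies of $SU(2)$ have a domain with all three virtues of the sphere

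Section 2 sets up the framework. Section 3 introduces split spaces and a Gaunt formula for them. Section 4 proves completeness, minimality and uniqueness. Section 5 treats multiplicities and compares costs.

## 2 Analyzing signal tensor products

Throughout, $G$ is a compact connected semisimple Lie group of dimension $n$ and rank $r$, with $N=(n-r)/2$ positive roots. Let $V_\lambda$ be the complex unitary irrep of highest weight $\lambda$, and let $|\lambda|$ be the Euclidean norm of $\lambda$. *Band limit $L$* means that only irreps with $|\lambda|\le L$ occur. Implied constants never depend on $L$.

For a triple $\gamma=(\lambda_1,\lambda_2,\lambda_3)$, let $I_\gamma$ be the space of invariant trilinear forms on $V_{\lambda_1}\times V_{\lambda_2}\times V_{\lambda_3}$. We call these forms *couplings*. They correspond to equivariant bilinear maps $V_{\lambda_1}\times V_{\lambda_2}\to V_{\lambda_3}^*$. The triple is *admissible* if $I_\gamma\neq0$.

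**Definition 2.1 (Signal tensor product).** A signal tensor product (STP) consists of a closed subgroup $H\subset G$, finite-dimensional $H$-representations $S_1,S_2,S_3$ called fibres, and an $H$-invariant trilinear form $t$ on them. Its *domain* is $G/H$, of dimension $d$. An $S$-valued signal is a smooth map $f:G\to S$ with $f(gh)=h^{-1}f(g)$ for $h\in H$. The STP sends signals $f_1,f_2$ to their pointwise product $t(f_1,f_2,\cdot)$.

When the fibres are irreps of $G$ and $t$ is a coupling, the maps $gH\mapsto gf(g)$ are irrep-valued signals, and we have an ISTP. Spin-weighted products are also STPs. Products involving boundedly many derivatives are covered by taking jets as fibres.

By Frobenius reciprocity, every equivariant encoding of $V_\lambda$ as $S$-valued signals has the form $v\mapsto(g\mapsto a(g^{-1}v))$ with $a\in\mathrm{Hom}_H(V_\lambda,S)$. Write $M_S(\lambda)$ for the dimension of this space of encodings. Decoding is dual to encoding, so three encodings produce the coupling

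$$T_a(v_1,v_2,v_3)=\int_G t(a_1g^{-1}v_1,\,a_2g^{-1}v_2,\,a_3g^{-1}v_3)\,dg. \tag{1}$$

This is the orthogonal projection of $t\circ(a_1\otimes a_2\otimes a_3)$ onto $I_\gamma$. Let $R_\gamma\subset I_\gamma$ be the span of all $T_a$. Summing over weights and triples of band limit $L$, define

$$D(L)=\sum_\lambda\dim V_\lambda,\qquad C(L)=\sum_\gamma\dim I_\gamma,\qquad E(L)=\sum_\gamma\dim R_\gamma .$$

These are the input size, the number of independent couplings, and the number realized by the STP.

**Definition 2.2.** A triple is *interactable* if $R_\gamma\ne0$. An STP is *complete* if every admissible triple is interactable. It is *expressive* if $E(L)=\Omega(C(L))$. It *simulates CGTP* if $R_\gamma=I_\gamma$ for all $\gamma$.

Interactability is the notion of Xie et al. (2025). Unlike their measure of expressivity, $E(L)$ allows any number of calls to the STP.

**Lemma 2.3.**

1. $D(L)=\Theta(L^{N+r})$ and $C(L)=\Theta(L^{N+2r})$.
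2. Scalar signals of band limit $L$ form a space of dimension $\Theta(L^d)$. For any fixed fibre, $\sum_{|\lambda|\le L}M_S(\lambda)\dim V_\lambda=O(L^d)$.
3. On inputs of band limit $L$, an STP can be evaluated exactly with $O(L^d)$ sample points and multiplications.

Here and below we count multiplications of two input-dependent quantities, that is, tensor rank. The lemma, proved in Appendix A, shows that $d$ is the exponent to minimize.

## 3 Generalizing the Sphere

### 3.1 Split symmetric spaces

The subgroup $SO(2)\subset SO(3)$ is a maximal torus. It is also the connected fixed group of an involution, and we generalize this second description.

**Definition 3.1 (Split space).** Choose Chevalley root vectors $e_\alpha,f_\alpha$ for the positive roots, compatible with the compact form $\mathfrak g$. The $N$ elements $e_\alpha-f_\alpha$ span the fixed algebra $\mathfrak k\subset\mathfrak g$ of the Chevalley involution. Let $K$ be the corresponding closed connected subgroup. The *split space* is $G/K$, of dimension $N+r=(n+r)/2$.

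The classical examples are

$$SU(m)/SO(m),\qquad SO(m)/\big(SO(\lceil m/2\rceil)\times SO(\lfloor m/2\rfloor)\big),\qquad Sp(m)/U(m).$$

### 3.2 Couplings as functions

Fix unit highest weight vectors $v_\lambda$. A coupling $T\in I_\gamma$ defines a function on $K^3$ by

$$\widehat T(k_1,k_2,k_3)=T(k_1v_{\lambda_1},k_2v_{\lambda_2},k_3v_{\lambda_3}).$$

**Lemma 3.2.**

1. If $T\ne0$, then $\widehat T\neq0$.
2. For nonzero $T\in I_\gamma$ and $T'\in I_{\gamma'}$, there is a nonzero $TT'\in I_{\gamma+\gamma'}$ with $\widehat{TT'}=\widehat T\,\widehat{T'}$.
3. Each $I_\gamma$ has a basis of couplings $T$ for which $\widehat T$ is real.

*Proof.* We have $\mathfrak g_{\mathbb C}=\mathfrak k_{\mathbb C}\oplus\mathfrak b$, where the Borel subalgebra $\mathfrak b$ preserves the line $\mathbb Cv_\lambda$. By the Poincaré-Birkhoff-Witt theorem, $V_\lambda=U(\mathfrak k_{\mathbb C})v_\lambda$. So the orbit $Kv_\lambda$ spans $V_\lambda$, which gives part 1.

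For part 2, embed $V_{\lambda+\lambda'}$ in $V_\lambda\otimes V_{\lambda'}$ by $v_{\lambda+\lambda'}\mapsto v_\lambda\otimes v_{\lambda'}$, and restrict $T\otimes T'$ in each slot. The resulting function is $\widehat T\,\widehat{T'}$. It is nonzero because both factors are nonzero real analytic functions on the connected manifold $K^3$.

For part 3, let $\mathfrak g_s$ be the real span of the Chevalley basis. Then $U(\mathfrak g_s)v_\lambda$ is a real form of $V_\lambda$, and $K$ preserves it because $\mathfrak k\subset\mathfrak g_s$. In these real forms, invariance under $\mathfrak g_s$ is a system of real linear equations. Its solution space $I_\gamma$ therefore has a real basis. ∎

The proof also shows that an encoding is determined by $a(v_\lambda)$. Hence $M_S(\lambda)\le\dim S$ on $G/K$, just as a spin $s$ signal on the sphere holds at most $2s+1$ copies of an irrep.

### 3.3 A Gaunt formula for split spaces

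Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be admissible, and consider the ISTP on $G/K$ given by $t\in I_\sigma$. We encode $V_{\lambda_i}$ using the $K$-equivariant map

$$a_i(v)=\int_K\langle v,kv_{\lambda_i}\rangle\,kv_{\sigma_i}\,dk, \tag{2}$$

where inner products are linear in the first slot. Averaging a highest weight vector over $K$ is the idea behind the Cartan-Helgason theorem (Helgason, 1984, Chapter V).

**Theorem 3.3.** With the encodings (2), every $T\in I_\gamma$ satisfies

$$\langle T_a,T\rangle=\int_{K^3}\widehat t\;\overline{\widehat T}.$$

*Proof.* Put $v_\gamma=v_{\lambda_1}\otimes v_{\lambda_2}\otimes v_{\lambda_3}$. By (2),
$$t\circ(a_1\otimes a_2\otimes a_3)=\int_{K^3}\widehat t(k)\,\langle\,\cdot\,,kv_\gamma\rangle\,dk.$$
The functional $\langle\,\cdot\,,u\rangle$ has inner product $\overline{T(u)}$ with $T$. Projecting onto $I_\gamma$ does not change inner products with $T$. ∎

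## 4 Split Spaces Are Enough

### 4.1 Selection rules and completeness

We can show that the integral in Theorem 3.3 is nonzero without evaluating it, by choosing $T$ so that the integrand is a square.

**Theorem 4.1 (Selection rule).** Let $t\in I_\sigma$ be nonzero. For every admissible $\gamma$, the triple $\sigma+2\gamma$ is interactable under the ISTP on $G/K$ given by $t$.

*Proof.* By Lemma 3.2, there is a nonzero $Q\in I_\gamma$ with $\widehat Q$ real. Take $T=tQQ\in I_{\sigma+2\gamma}$. Theorem 3.3 gives
$$\langle T_a,T\rangle=\int_{K^3}\big|\widehat t\,\widehat Q\big|^2,$$
which is positive since $\widehat t\,\widehat Q\ne0$. ∎

**Theorem 4.2 (Completeness).** Some finite direct sum of ISTPs on $G/K$ is complete.

*Proof.* The admissible triples form a finitely generated monoid, by an observation of Brion and Knop (Elashvili, 1992). Indeed, $\mathcal A=\bigoplus_\lambda V_\lambda^*$ is finitely generated under the Cartan product. By Hilbert's theorem, so is the invariant ring $(\mathcal A^{\otimes3})^G=\bigoplus_\gamma I_\gamma$. The degrees $\gamma_1,\dots,\gamma_p$ of its homogeneous generators generate the monoid.

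Let $\Sigma$ be the finite set of sums of subsets of $\{\gamma_1,\dots,\gamma_p\}$, including the empty sum. Choose a nonzero $t_\sigma\in I_\sigma$ for each $\sigma\in\Sigma$, and take the direct sum of these ISTPs. Write an admissible triple as $\sum_j c_j\gamma_j$ with integers $c_j\ge0$. Reducing the $c_j$ modulo $2$ expresses it as $\sigma+2\gamma$, with $\sigma\in\Sigma$ and $\gamma$ admissible. Theorem 4.1 now applies. ∎

**Remark.** For $SU(2)$, the generators in spin notation are $(\frac12,\frac12,0)$ and its two other permutations. The only subset sums with integer spins are $(0,0,0)$ and $(1,1,1)$, which are GTP and VSTP. This explains, without $9j$ symbols, why vector signals supply the triples that GTP misses.

### 4.2 A complete operation of linear rank

**Corollary 4.3.** Let $W_L=\bigoplus_{|\lambda|\le L}V_\lambda$. There is an equivariant bilinear map $W_L\times W_L\to W_{2L}^*$ that is nonzero on every admissible triple of summands and has tensor rank $O(\dim W_L)$. Every such map has rank at least $\dim W_L$.

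*Proof.* Use the STP of Theorem 4.2, with one encoding for each slot and each $\lambda$. For every admissible triple, $T_a$ is a nonzero polynomial function of these choices. A generic choice therefore works for all triples at once. By Lemma 2.3, the rank is $O(L^{N+r})=O(D(L))$.

Conversely, the triples $(\lambda,0,\lambda^*)$, where $\lambda^*$ labels the dual irrep, force the outputs to span at least $D(L)$ dimensions. ∎

### 4.3 Minimality and uniqueness

**Theorem 4.4.** The domain $G/H$ of a complete STP has dimension at least $(n+r)/2$. If $G$ is simple and equality holds, then an automorphism of $\mathfrak g$ carries $\mathfrak h$ to $\mathfrak k$.

*Proof sketch.* Every irrep must have an encoding, which gives the bound. Equality forces the scalar signals to be multiplicity free. Krämer's classification then leaves the split space and two other families. On those two, branching rules exhibit admissible triples that a fixed fibre cannot reach. Details are in Appendix B.1.

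## 5 Asymptotic costs and expressivity

### 5.1 Counting couplings with multiplicity

For $SO(3)$, every $I_\gamma$ has dimension at most one, so completeness is enough to simulate CGTP. In higher rank the multiplicities grow, and they impose a second threshold.

**Theorem 5.1.** If $d<2n/3$, then every STP on $G/H$ has $E(L)=o(C(L))$.

*Proof sketch.* Away from the walls of the Weyl chamber, each slot has $O(L^{d-N})$ independent encodings in total. These yield $O(L^{3(d-N)})$ couplings, and weights near the walls contribute little. Details are in Appendix B.2.

For the converse, let $\mathfrak h^\perp$ be the orthogonal complement of $\mathfrak h$ under the Killing form. Call $H$ *transversal* if, for some $\xi_1,\xi_2\in\mathfrak h_{\mathbb C}^\perp$, the map

$$\Phi:\mathfrak h_{\mathbb C}\oplus\mathfrak h_{\mathbb C}\to\mathfrak g_{\mathbb C},\qquad \Phi(\eta_1,\eta_2)=[\eta_1,\xi_1]+[\eta_2,\xi_2]$$

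is injective. Geometrically, an open set of pairs in $\mathfrak g$ can then be conjugated simultaneously into $\mathfrak h^\perp$. For the sphere, this is the fact that two vectors always lie in a plane.

**Theorem 5.2.** If $H$ is transversal, then multiplication of scalar signals on $G/H$ is expressive.

*Proof sketch.* Precompose the product with elements of $U(\mathfrak g_{\mathbb C}\oplus\mathfrak g_{\mathbb C})$ of order proportional to $L$. Transversality keeps their principal symbols nonzero, so we obtain $\Omega(L^{2n})$ independent maps. Each realized coupling accounts for only $O(L^{3N})$ of them. Details are in Appendix B.3.

**Theorem 5.3.** Let $G$ be simple. If $G$ is classical or $G_2$, the least dimension of a domain with an expressive STP is exactly $\lceil2n/3\rceil$. For $F_4,E_6,E_7,E_8$, it lies between $\lceil2n/3\rceil$ and $\lceil2n/3\rceil+2$.

*Proof sketch.* We use the fixed group of the order three automorphism that grades roots by height. In some cases we remove a central circle, and two small types need separate subgroups. Transversality follows by perturbing a pair of principal nilpotent elements. Details are in Appendix B.4.

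Quotients by fixed groups of order three automorphisms were classified by Wolf and Gray (1968). The sphere arises both from an involution and from an automorphism of order three. In higher rank these give different spaces, which solve different problems.

### 5.2 CGTP simulation

**Corollary 5.4.** An STP that simulates CGTP exists on a domain of dimension $(n+r)/2$ if and only if $\mathfrak g$ is a sum of copies of $\mathfrak{su}(2)$.

*Proof.* Theorem 5.1 requires $(n+r)/2\ge2n/3$, that is, $N\le r$. Then every positive root is simple. Conversely, such groups have $\dim I_\gamma\le1$, so Theorem 4.2 suffices. ∎

**Table 1.** Dimension $d$ of the domain. An STP uses $O(L^d)$ multiplications.

| Group | $G$ itself | $G/T$ | Least expressive domain | Least complete domain |
|---|---|---|---|---|
| $SO(3)$ | 3 | 2 | 2 | 2 |
| $SU(3)$ | 8 | 6 | 6 | 5 |
| $SO(5)$ | 10 | 8 | 7 | 6 |
| $SO(7)$ | 21 | 18 | 14 | 12 |
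| $SU(m)$ | $m^2-1$ | $m^2-m$ | $\lceil 2(m^2-1)/3\rceil$ | $(m-1)(m+2)/2$ |
| $E_8$ | 248 | 240 | 166 to 168 | 128 |

## 6 Limitations

We count sample points and multiplications. A bound on total runtime would also need fast harmonic transforms on these domains, which we do not provide. The fibre in Theorem 4.2 is independent of $L$, but may be large in high rank. We prove that the relevant coefficients are nonzero without estimating their size, and we have not tested an implementation.

Theorem 5.3 gives a constant fraction of the couplings. We do not know whether dimension $\lceil2n/3\rceil$ suffices for all of them. We also do not claim that these expressive products are complete, although running the product of Theorem 4.2 alongside them adds no asymptotic cost.

## 7 Conclusion

We asked which space should replace the sphere in a signal tensor product. If every admissible triple must interact, the answer is the split symmetric space, whose grid is linear in the input size. If a constant fraction of all couplings is required, the threshold rises to two thirds of the dimension of the group. The two thresholds coincide for $SO(3)$ and separate for every simple group of higher rank. Natural next steps are to find the smallest complete fibre and the least domain that simulates CGTP.

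## Appendix A: Counting

We prove Lemma 2.3.

**Part 1.** There are $\Theta(L^r)$ dominant weights with $|\lambda|\le L$. Call such a weight *$\varepsilon$-regular* if $\langle\lambda,\alpha^\vee\rangle\ge\varepsilon L$ for all simple roots $\alpha$. For $L\ge1/\varepsilon$, only $O(\varepsilon L^r)$ weights fail this condition.

Weyl's dimension formula gives $\dim V_\lambda=O(L^N)$ in general, and $\dim V_\lambda\ge c_\varepsilon L^N$ for $\varepsilon$-regular weights. Hence $D(L)=\Theta(L^{N+r})$.

The product $V_\lambda\otimes V_\mu$ has at most $\dim V_\mu$ irreducible summands, and their highest weights have norm at most $|\lambda|+|\mu|$. So for $|\lambda_1|,|\lambda_2|\le L$,

$$\sum_{\lambda_3}\dim I_{(\lambda_1,\lambda_2,\lambda_3)}=O(L^N). \tag{3}$$

Summing gives $C(L)=O(L^{N+2r})$. Conversely, $W_{L/2}\otimes W_{L/2}$ has dimension $\Omega(L^{2N+2r})$. It has at most $C(L)$ irreducible summands, each of dimension $O(L^N)$, which gives the lower bound.

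**Part 2.** Let $\mathcal P_L$ be the space of scalar signals of band limit $L$. The Laplacian of the normal metric on $G/H$ acts on copies of $V_\lambda$ by $|\lambda|^2+O(|\lambda|)$. Weyl's law therefore gives $\dim\mathcal P_L=\Theta(L^d)$.

Any fibre $S$ embeds in a finite-dimensional $G$-representation $\widetilde S$. The $S$-valued signals of band limit $L$ then embed in $\mathcal P_{L+c}\otimes\widetilde S$, where $c$ is the band limit of $\widetilde S$.

**Part 3.** The output is an $S_3^*$-valued signal of band limit $2L$, so it lies in a space of dimension $O(L^d)$. Point evaluations span the dual of this space, so some $O(L^d)$ points determine the output linearly. Each point costs at most $\dim S_1\dim S_2$ multiplications. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 4.4

The triple $(\lambda,\lambda^*,0)$ is admissible, so completeness implies $M_{S_1}(\lambda)\ge1$ for all $\lambda$. Lemma 2.3 then gives $d\ge N+r$.

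Suppose that $d=N+r$, so $\dim H=N$. Replacing $H$ by its identity component preserves completeness, so assume that $H$ is connected.

**Step 1: scalar signals are multiplicity free.** Suppose $p,q$ are independent scalar signals that are highest weight vectors of the same weight $\lambda$. For each dominant $\mu$, choose a nonzero $S_1$-valued highest weight signal $f_\mu$ of weight $\mu$.

For an integer $L$, the signals $p^iq^{L-i}f_\mu$ with $0\le i\le L$ are independent. Indeed, a binary form factors into linear forms, and products of nonzero analytic functions on $G$ are nonzero. Hence $M_{S_1}(\mu+L\lambda)\ge L+1$, and

$$\sum_{|\mu|\le L}M_{S_1}(\mu+L\lambda)\dim V_{\mu+L\lambda}\ge(L+1)D(L).$$

This contradicts the bound $O(L^{N+r})$ of Lemma 2.3.

**Step 2: the candidates.** For simple $G$, Krämer (1979) classified the connected proper subgroups $H$ with $L^2(G/H)$ multiplicity free. Up to local isomorphism of pairs, they are the symmetric subgroups and the following.

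- $SU(p)\times SU(q)\subset SU(p+q)$ with $p\ne q$
- $Sp(m)$ and $Sp(m)\cdot U(1)$ in $SU(2m+1)$
- $U(m)\subset SO(2m+1)$, and $SU(m)\subset SO(2m)$ with $m\geq 3$ odd
- $Sp(m-1)\times U(1)\subset Sp(m)$
- $G_2\subset SO(7)$, $G_2\subset SO(8)$, $Spin(7)\subset SO(9)$, $SO(2)\times Spin(7)\subset SO(10)$, $SU(3)\subset G_2$, and $Spin(10)\subset E_6$

By the Iwasawa decomposition, a symmetric space of $G$ has dimension at most $N+r$, with equality only in the split case. In the list above, $\dim H=N$ leaves two families, up to low rank coincidences:
$$Sp(m)\subset SU(2m+1)\quad(m\ge1),\qquad U(m)\subset SO(2m+1)\quad(m\ge2).$$

**Step 3: neither family is complete.** Label irreps by partitions. Let $V=V_{(\ell)}$ with $\ell$ divisible by $2m+1$, so that the centre acts trivially. The product $V\otimes V$ contains $V_{(\ell,\ell)}$, so the triple $\gamma$ given by $V,V,V_{(\ell,\ell)}^*$ is admissible.

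In the first family, regard $V$ and $V_{(\ell,\ell)}$ as polynomial representations of $U(2m+1)$, and put $H'=U(2m)$. In the second, put $H'=SO(2m)$. Under $H'$,
$$V=F_0\oplus\dots\oplus F_\ell,$$
where $F_i$ has highest weight $(i)$.

Different $F_i$ share no irrep of $H$. In the first family they remain irreducible under $Sp(m)$. In the second, $F_i$ is the sum of the inequivalent $U(m)$-irreps of harmonic polynomials of bidegree $(p,q)$ with $p+q=i$.

There is therefore a constant $c$, depending only on the fibres, such that every encoding of $V$ kills $F_i$ for $i>c$. Put $V'=\bigoplus_{i\le c}F_i$. Each $H'$-irrep in $V'\otimes V'$ has first row at most $2c$. By the interlacing branching rule, each $H'$-irrep in $V_{(\ell,\ell)}$ has first row exactly $\ell$.

For $\ell>2c$, every coupling in $I_\gamma$ thus vanishes on $V'\otimes V'\otimes V_{(\ell,\ell)}^*$. The form $t\circ(a_1\otimes a_2\otimes a_3)$ vanishes on the orthogonal complement of this subspace, so it is orthogonal to $I_\gamma$. Hence $T_a=0$, and $\gamma$ is not interactable. ∎

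### B.2 Proof of Theorem 5.1

Fix $\varepsilon>0$. By (3) and symmetry in the three slots, the triples containing a weight that is not $\varepsilon$-regular contribute $O(\varepsilon L^{N+2r})$ to $E(L)$.

For the remaining triples, use $\dim R_\gamma\le\prod_iM_{S_i}(\lambda_i)$, which holds because (1) is trilinear in the encodings. Lemma 2.3 and the lower bound on $\dim V_\lambda$ give
$$\sum_{\lambda\ \varepsilon\text{-regular}}M_{S_i}(\lambda)=O_\varepsilon(L^{d-N}).$$
Thus
$$E(L)\le O(\varepsilon L^{N+2r})+O_\varepsilon(L^{3(d-N)}).$$
The inequality $3(d-N)<N+2r$ is equivalent to $3d<2n$. Let $L\to\infty$ and then $\varepsilon\to0$. ∎

### B.3 Proof of Theorem 5.2

**Step 1: simultaneous conjugation.** Injectivity of $\Phi$ is a Zariski open condition, so we may take $\xi_1,\xi_2$ real. Consider
$$\Psi:G\times\mathfrak h^\perp\times\mathfrak h^\perp\to\mathfrak g\oplus\mathfrak g,\qquad(g,\zeta_1,\zeta_2)\mapsto(\mathrm{Ad}_g\zeta_1,\mathrm{Ad}_g\zeta_2).$$
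A pair $(\eta_1,\eta_2)$ orthogonal to the image of $d\Psi$ at $(1,\xi_1,\xi_2)$ lies in $\mathfrak h\oplus\mathfrak h$. It also satisfies $\sum_i\langle\eta_i,[x,\xi_i]\rangle=0$ for all $x\in\mathfrak g$, so it lies in $\ker\Phi=0$. Hence the image of $\Psi$ has nonempty interior.

**Step 2: many independent forms.** Put $X=G/H$. Band-limited functions are dense in $C^\infty(X)$. So for some $b$, the differentials of functions in $\mathcal P_b$ span the cotangent space at one point, and by homogeneity at every point. Define
$$\delta(f_1,f_2,f_3)=\int_X f_1f_2f_3\qquad\text{on }\mathcal P_L^{\otimes3}.$$

Let $u\in U(\mathfrak g_{\mathbb C}\oplus\mathfrak g_{\mathbb C})$ be nonzero of order $j\le L/(2b)$. It acts as a differential operator on $X\times X$. Its leading symbol $p$ is a nonzero homogeneous polynomial on $\mathfrak g\oplus\mathfrak g$. By Step 1, $p$ is nonzero at some point $\Psi(g,\zeta_1,\zeta_2)$.

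The cotangent space at $x=gH$ is $\mathrm{Ad}_g\mathfrak h^\perp$. Choose $\phi_i\in\mathcal P_b$ vanishing at $x$ with differential $\mathrm{Ad}_g\zeta_i$, and put
$$F(x_1,x_2)=(\phi_1(x_1)+\phi_2(x_2))^j\in\mathcal P_{L/2}\otimes\mathcal P_{L/2}.$$
Then $(uF)(x,x)=\pm j!\,p(\Psi(g,\zeta_1,\zeta_2))\ne0$. So $uF$ restricts on the diagonal to a nonzero element of $\mathcal P_L$. Taking its complex conjugate as $f_3$ shows that $\delta\circ(u\otimes1)\neq0$.

The linear map $u\mapsto\delta\circ(u\otimes1)$ is therefore injective in orders up to $L/(2b)$. Its image has dimension $\Omega(L^{2n})$.

**Step 3: counting them by couplings.** Write $\mathcal P_L=\bigoplus_\lambda V_\lambda\otimes\mathrm{Hom}_H(V_\lambda,\mathbb C)$. By (1), the block of $\delta$ indexed by $\gamma$ is $\sum_kT_k\otimes w_k$. Here the $T_k$ form a basis of $R_\gamma$, and the $w_k$ are fixed trilinear forms in the encodings.

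The element $u$ acts only on the $T_k$. So all the forms from Step 2 lie in a space of dimension at most
$$\sum_\gamma\dim R_\gamma\prod_i\dim V_{\lambda_i}=O(L^{3N}E(L)).$$
Hence $E(L)=\Omega(L^{2n-3N})=\Omega(L^{N+2r})$. ∎

### B.4 Proof of Theorem 5.3

By Theorems 5.1 and 5.2, it suffices to find transversal subgroups of the required dimensions.

#### B.4.1 The grading

Index the simple roots by $i$. Take the principal $\mathfrak{sl}_2$-triple
$$h=\sum_i s_i\alpha_i^\vee,\qquad e=\sum_is_ie_{\alpha_i},\qquad f=\sum_if_{\alpha_i},$$
where the numbers $s_i>0$ are determined by $\alpha_i(h)=2$ for all $i$. An element has *height* $j$ if $\mathrm{ad}\,h$ acts on it by $2j$. By Kostant (1959), $\mathfrak g_{\mathbb C}$ is a sum of irreducible $\mathfrak{sl}_2$-modules of dimensions $2q+1$, where $q$ runs over the exponents of $G$.

Let $\mathfrak g_j$ be the span of the elements whose height is congruent to $j$ modulo $3$. Then $\mathfrak g_0$ is the complexified Lie algebra of the centralizer of $\exp(\pi ih/3)$. Let $\kappa_j$ count the exponents congruent to $j$ modulo $3$. Since $\dim\mathfrak g_0=\sum_q(2\lfloor q/3\rfloor+1)$ and $n=\sum_q(2q+1)$,

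$$n-\dim\mathfrak g_0=\tfrac23(n+\kappa_2-\kappa_0). \tag{4}$$

| Type | Exponents | $\kappa_2-\kappa_0$ |
|---|---|---|
| $A_r$ | $1,2,\dots,r$ | $1$ if $r\equiv2 \pmod 3$, else $0$ |
| $B_r,C_r$ | $1,3,\dots,2r-1$ | $-1$ if $r\equiv2 \pmod 3$, else $0$ |
| $D_r$ | $1,3,\dots,2r-3$ and $r-1$ | $-1$ if $r\equiv1 \pmod 3$, else $0$ |
| $G_2$ | $1,5$ | $1$ |
| $F_4$ | $1,5,7,11$ | $2$ |
| $E_6$ | $1,4,5,7,8,11$ | $3$ |
| $E_7$ | $1,5,7,9,11,13,17$ | $2$ |
| $E_8$ | $1,7,11,13,17,19,23,29$ | $4$ |

#### B.4.2 Two lemmas

**Lemma B.1.** If $u\in\ker\mathrm{ad}\,e$ and $v\in\ker\mathrm{ad}\,f$ are nonzero, then $[u,v]\ne0$.

*Proof.* By passing to components of lowest height, we may assume that $u,v$ are homogeneous. They generate irreducible $\mathfrak{sl}_2$-modules $W,W'$. A highest vector tensored with a lowest vector generates $W\otimes W'$, so $[u,v]=0$ would imply $[W,W']=0$.

Take nonzero $x\in W$ and $x'\in W'$ of height zero. They lie in the Cartan subalgebra. The equation $[x,[e,x']]=0$ says that $\alpha_i(x)\alpha_i(x')=0$ for every $i$.

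On the other hand, $[f,[e,x]]=q(q+1)x$, where $\dim W=2q+1$. This reads
$$\sum_j s_j\,\alpha_i(\alpha_j^\vee)\,\alpha_j(x)=q(q+1)\,\alpha_i(x).$$
The equation at $i$ involves only $i$ and its neighbours in the Dynkin diagram, and each neighbour has a nonzero coefficient. A zero of $\alpha_i(x)$ at a leaf therefore propagates along the diagram up to and including the branch node, if there is one. Zeros at two leaves of a branched diagram propagate through the third arm as well.

Since $x\ne0$, the value $\alpha_i(x)$ vanishes at no leaf of a path, and at no more than one of the three leaves of a branched diagram. The same holds for $x'$. Some leaf thus has $\alpha_i(x)\alpha_i(x')\ne0$, a contradiction. ∎

For $y\in\mathfrak g_{-1}$, use the Killing form to define the pairing $P_y(u,v)=\langle[u,y],v\rangle$ on $\mathfrak g_0\times\mathfrak g_1$.

**Lemma B.2.** Let $A\subset\mathfrak g_0$ and $B\subset\mathfrak g_1$ be subspaces with $\dim A\le\dim B$. For generic $y$, every nonzero $u\in A$ with $P_y(u,B)=0$ commutes with some nonzero $v\in B$.

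*Proof.* For generic $y$, the pairing $P_y$ has the maximal rank attained on $A\times B$ in this family. If $u$ exists, then by dimension there is a nonzero $v\in B$ with $P_y(A,v)=0$.

Suppose $P_{y'}(u,v)\ne0$ for some $y'$. Border a maximal nonzero minor of $P_y$ by the row $u$ and the column $v$. For $P_{y+\varepsilon y'}$, this larger minor equals $c\varepsilon+O(\varepsilon^2)$ with $c\ne0$, which contradicts maximality.

Hence $\langle y',[v,u]\rangle=0$ for all $y'\in\mathfrak g_{-1}$. Since $\mathfrak g_{-1}$ is dual to $\mathfrak g_1$, we get $[u,v]=0$. ∎

#### B.4.3 Reduction to one pairing

In Cases 1 and 2 below, $\mathfrak h_{\mathbb C}$ is a subalgebra of $\mathfrak g_0$ containing
$$A=\mathfrak g_0\cap\ker\mathrm{ad}\,e,\qquad\dim A=\kappa_0.$$
It is also preserved by the Weyl element of the principal $\mathfrak{sl}_2$, which exchanges $e$ and $-f$. Let $B\subset\mathfrak g_1$ be the annihilator of $[\mathfrak h_{\mathbb C},f]$. It contains
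$$B_0=\mathfrak g_1\cap\ker\mathrm{ad}\,f,\qquad\dim B_0=\kappa_2.$$

We claim that $H$ is transversal if some $P_y$ has zero left kernel on $A\times B$.

That condition says that $u\mapsto[u,y]$ embeds $A$ in $\mathfrak g_{-1}/[\mathfrak h_{\mathbb C},f]$. The Weyl element then supplies $y'\in\mathfrak g_1$ such that $u\mapsto[u,y']$ embeds $A'=\mathfrak g_0\cap\ker\mathrm{ad}\,f$ in $\mathfrak g_1/[\mathfrak h_{\mathbb C},e]$. Take
$$\xi_1=e+\varepsilon y,\qquad\xi_2=f+\varepsilon y',$$
which are orthogonal to $\mathfrak g_0$, and write $\Phi=\Phi_0+\varepsilon\Phi_1$.

The kernel of $\Phi_0$ is $A\oplus A'$, and its image is $[\mathfrak h_{\mathbb C},e]\oplus[\mathfrak h_{\mathbb C},f]$. So $\Phi_1$ maps $\ker\Phi_0$ injectively to $\operatorname{coker}\Phi_0$. It follows that $\Phi$ is injective for small $\varepsilon\ne0$, which proves the claim.

#### B.4.4 Casework

*Case 1: $\kappa_2\ge\kappa_0$.* Take $\mathfrak h_{\mathbb C}=\mathfrak g_0$, so that $B=B_0$. By Lemmas B.1 and B.2, a generic $P_y$ has zero left kernel. By (4), $d=\lceil2n/3\rceil$ when $\kappa_2-\kappa_0\le1$. For $F_4,E_6,E_7,E_8$ we get $d=36,54,90,168$, against lower bounds $35,52,89,166$.

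*Case 2: $\kappa_2=\kappa_0-1$, and the type is not $B_2=C_2$ or $D_4$.* Under the principal $\mathfrak{sl}_2$, the defining representation is an irreducible module of dimension $m\ge10$, plus a trivial line in type $D$. The exponent $3$ occurs once, with highest vector the matrix cube $e^3$.

Let $\chi(j)\in\{0,1,-1\}$ be congruent to $j$ modulo $3$, and put $z=\chi(h)$ in the defining representation. Since $\chi$ is odd, $z\in\mathfrak g_{\mathbb C}$. Its centralizer is $\mathfrak g_0$, the sum of a general linear algebra and an orthogonal or symplectic algebra.

Take $\mathfrak h_{\mathbb C}=\mathfrak g_0\cap z^\perp$. This replaces the general linear factor by the special linear one, so it corresponds to a closed subgroup. It contains $A$, and it is preserved by the Weyl element, which sends $z$ to $-z$. By (4), $d=(2n+1)/3=\lceil2n/3\rceil$.

Now $B=B_0\oplus\mathbb Cw$, where $w$ is the element of height one with $[w,f]=z$. In particular $\dim A=\dim B$.

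We check that $[e^3,w]\ne0$. Choose a basis $b_1,\dots,b_m$ of the irreducible module with
$$fb_i=b_{i+1},\qquad eb_{i+1}=i(m-i)b_i.$$
Then $wb_{i+1}=c_ib_i$, where $c_i$ is the sum of the first $i$ diagonal entries of $z$. The sequence $c_i$ has period three, and $c_i\neq0$ for some $i\le2$. With $\theta_i=c_i/(i(m-i))$, we have
$$[e^3,w]\,b_{i+4}=(\theta_{i+3}-\theta_i)\,e^4b_{i+4}.$$
The quadratic $i(m-i)$ takes each value at most twice. So $\theta_i,\theta_{i+3},\theta_{i+6}$ are not all equal when $c_i\ne0$, and $[e^3,w]\ne0$.

Take $y$ generic, and suppose that a nonzero $u\in A$ has $P_y(u,B)=0$. By Lemma B.2, $u$ commutes with a nonzero $v\in B$. Elements of $B_0$ have only negative heights, so Lemma B.1, applied to the components of lowest height, forces $v\in\mathbb Cw$. Thus $[u,w]=0$, and $u$ has no $e^3$ component.

So $u$ lies in the part $A_+\subset A$ of height greater than three, and $\dim A_+=\dim B_0$. Lemmas B.1 and B.2, applied to $A_+\times B_0$, now give $u=0$, a contradiction.

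*Case 3: type $B_2$.* Take $SO(3)\subset SO(5)$, so $d=7$. In the standard basis $b_1,\dots,b_5$, let
$$\xi_1=b_1\wedge b_4+b_2\wedge b_5,\qquad\xi_2=b_2\wedge b_4+b_3\wedge b_5.$$
For skew $3\times3$ matrices, $\Phi(\eta,\eta')=0$ means $\eta b_1+\eta'b_2=0$ and $\eta b_2+\eta'b_3=0$. The first equation gives $\eta'_{12}=\eta_{21}=0$ and $\eta_{31}=-\eta'_{32}$. The second gives $\eta'_{23}=\eta_{32}=0$ and $\eta'_{13}=-\eta_{12}$. So $\eta=\eta'=0$.

*Case 4: type $D_4$.* Take $SO(4)\times SO(3)\subset SO(4)\times SO(4)\subset SO(8)$, so $d=19$. An element of $\mathfrak h$ is a pair $(\alpha,\beta)$ of skew $4\times4$ matrices, with $\beta$ supported on the first three coordinates. An element of $\mathfrak h^\perp$ is a pair $(Y,c)$, where $Y$ is a $4\times4$ matrix and $c\in\mathbb R^3$. Their bracket is $(\alpha Y-Y\beta,\beta c)$.

Let $Y=I+E_{13}+E_{23}$, where $E_{ij}$ are matrix units, and let $\Delta=\mathrm{diag}(0,1,2,3)$. Take $\xi_1=(Y,b_1)$ and $\xi_2=(\Delta Y,b_2)$. An element $((\alpha,\beta),(\alpha',\beta'))$ of $\ker\Phi$ satisfies
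$$\alpha+\alpha'\Delta=Y\beta Y^{-1}+\Delta Y\beta'Y^{-1},\qquad\beta b_1+\beta'b_2=0.$$
The second equation gives $\beta'_{12}=\beta_{21}=0$ and $\beta'_{32}=-\beta_{31}$.

In the first equation, the left side has zero diagonal, and $Y\beta Y^{-1}$ has diagonal $(\beta_{31},\beta_{32},-\beta_{31}-\beta_{32},0)$. The first three diagonal entries give, in turn, $\beta_{31}=0$, $\beta_{32}=0$ and $\beta'_{31}=0$. Hence $\beta=\beta'=0$.

Finally, $\alpha'\Delta=-\alpha$ is skew and $\Delta$ has distinct diagonal entries, so $\alpha=\alpha'=0$. ∎
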